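# A Short Proof of the Neural Collapse Theorem for Deep Classifiers trained with the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Rangamani, Xu, Banburski, Liao and Poggio states that symmetrically quasi-interpolating critical points of a deep ReLU network, trained with the square loss and Weight Decay, show Neural Collapse. We prove the theorem as stated in three sentences. The proof reveals that the statement is vacuous, since no critical point of that model meets the hypothesis. We therefore also treat networks with an output bias, where the same hypothesis can be met. There, two matrix identities give the simplex geometry, self-duality, the nearest-center rule, and variability collapse in the form $\Sigma_B^\dagger\Sigma_W=0$. An explicit critical point, available at every depth, shows that this last conclusion cannot be improved to $\Sigma_W=0$.

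## 1 Introduction

Late in training, the last layer of a deep classifier often becomes highly symmetric. The features gather around their class means, the centered means form a regular simplex, and the classifiers line up with them. Papyan, Han and Donoho [2] named this Neural Collapse (NC). How much of it follows from stationarity of the loss?

The main theorem of Rangamani et al. [1, Theorem 1] answers that all of it does, provided the outputs miss the labels by the same amount on every example. Their proof first infers that the features are constant on each class. It then computes in turn the classifiers, their norms, their inner products with the global mean, and their angles. The nearest-center rule is taken from [2]. The first step has a gap, because equal outputs determine the features only modulo the kernel of the last layer.

None of these steps is needed. Adding up the rows of the stationarity equation proves the theorem, by showing that its hypotheses are inconsistent. The geometry that the theorem was meant to describe appears once an output bias is allowed, and it too has a short proof.

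**Related Work** Symmetric quasi-interpolation is also assumed in the follow-up papers [3, 4]. Jacot et al. [5] describe it as a strong assumption that does not hold exactly in practice, and they prove collapse for networks ending in at least two linear layers. We know of no earlier remark that the hypotheses of [1] are inconsistent. The conflict is, however, implicit in its proof: equation (9) there gives every classifier inner product $1/C$ with the global mean, while the classifiers are found to sum to zero.

The closest idea to our first proof is due to Zhao et al. [6]. They note that Neural Collapse requires the classifiers to sum to zero. They also show that Weight Decay enforces this under the cross-entropy loss, because the rows of the gradient sum to zero. We use the same cancellation for the square loss.

For unconstrained features, it is known that a bias centers the labels and that bias-free minimizers form orthogonal frames [7, 8]. The formulation $\Sigma_B^\dagger\Sigma_W=0$ of variability collapse is that of Han, Papyan and Donoho [9]. Xu and Liu [10] observe that unpenalized free features can have large within-class variance at no cost in loss. Our example exhibits such variance at a critical point of a full network with Weight Decay on every weight matrix.

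**Our Contributions**

- We prove Theorem 1 of [1] with no added hypothesis, and show that every correct version of it for that model is vacuous.
- We give a short proof of a non-vacuous counterpart with an output bias, and show that its form of variability collapse cannot be strengthened to $\Sigma_W=0$.
- For the bias-free model, we derive $\Sigma_W=0$ from a modified hypothesis that can be satisfied.

**Outline** Section 2 sets up the model. Section 3 proves the theorem and its counterpart. Section 4 gives the example, and section 5 discusses the results. The appendix covers Weight Normalization and the modified hypothesis. No proof relies on an outside result.

## 2 Critical Points of Gradient Flow on the Square Loss

The setting is that of [1, sections 4 and E.1]. There are $C\ge2$ classes with $N$ training examples each. An example $x_n$ of class $c$ has the one-hot label $y_n=e_c$. The network is
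$$f(x)=W_Lh(x),\qquad h(x)=\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),$$
where $\sigma$ is the ReLU. It is trained by gradient flow on
$$\mathcal L=\frac12\sum_n\|y_n-f(x_n)\|^2+\frac\lambda2\sum_{k=1}^L\|W_k\|_F^2,\qquad\lambda>0 .$$

Write $h_n=h(x_n)$ and $r_n=y_n-f(x_n)$. The loss is quadratic in $W_L$. Hence, whatever value is assigned to $\sigma'(0)$, every critical point satisfies
$$\lambda W_L=\sum_n r_nh_n^\top. \tag{1}$$

Let $\mu_c$ be the mean of $h_n$ over class $c$, and let $\mu_G$ be the mean of the $\mu_c$. With $\mathbf 1$ the all-ones vector, put
$$P=I-\tfrac1C\mathbf 1\mathbf 1^\top,\qquad U=[\mu_1,\dots,\mu_C],\qquad M=UP=[\mu_1-\mu_G,\dots,\mu_C-\mu_G].$$
The between-class covariance is $\Sigma_B=MM^\top/C$. The within-class covariance $\Sigma_W$ is the average of $(h_n-\mu_c)(h_n-\mu_c)^\top$, where $c$ is the class of $x_n$.

## 3 Neural Collapse

At a critical point, the four conditions of [1, section F] read as follows.

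- **NC1 (variability collapse).** $\Sigma_W=0$.
- **NC2 (simplex equiangular tight frame).** The vectors $\mu_c-\mu_G$ have equal norms and pairwise cosines $-1/(C-1)$. Equivalently, $M^\top M$ is a positive multiple of $P$.
- **NC3 (self-duality).** $W_L/\|W_L\|_F=M^\top/\|M\|_F$. Equivalently, $M\neq0$ and $W_L$ is a positive multiple of $M^\top$.
- **NC4 (nearest class center).** $\arg\max_c f^{(c)}(x)=\arg\min_c\|h(x)-\mu_c\|$ for all $x$.

The hypothesis of the theorem is Assumption 2 of [1].

**Assumption 1 (Symmetric Quasi-interpolation)** *There is an $\epsilon$ such that, for every class $c$ and every training example $x_n$ of that class, $f(x_n)$ has $c$-th coordinate $1-\epsilon$ and all other coordinates $\epsilon/(C-1)$.*

**Theorem 1 ([1, Theorem 1])** *In the setting of section 2, every critical point that satisfies Assumption 1 satisfies NC1–NC4. Indeed, no critical point satisfies Assumption 1.*

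**Proof** Under Assumption 1 the coordinates of $f(x_n)$ sum to $1$, as do those of $y_n$, so $\mathbf 1^\top r_n=0$ for all $n$. Equation (1) then gives $\mathbf 1^\top W_L=0$. Hence $1=\mathbf 1^\top f(x_n)=\mathbf 1^\top W_Lh_n=0$, a contradiction. ∎

**Role of Weight Decay** The condition $\lambda>0$ is needed for the statement itself. Take $\lambda=0$, $x_n=y_n$ and all $W_k=I$. This is a global minimum satisfying Assumption 1 with $\epsilon=0$. It violates NC3, since $W_L=I$ and $M=P$.

**Role of the Bias** No other choice of assumption would avoid vacuity, because NC3 fails at *every* critical point of this model. Indeed, NC3 and $M\mathbf 1=0$ give $\mathbf 1^\top W_L=0$, so $\mathbf 1^\top r_n=1$, and (1) gives $\sum_nh_n=0$. The features are nonnegative, so they all vanish, which contradicts $M\ne0$.

An output bias removes the obstruction. Let $f(x)=W_Lh(x)+b$, where $b$ may be fixed or trained. Equation (1) still holds at critical points. Fixing $b=\mathbf 1/C$ amounts to training the bias-free network on centered labels. In the next theorem we exclude only $\epsilon=(C-1)/C$, for which all training outputs coincide.

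**Theorem 2** *Let $f=W_Lh+b$, with any feature map $h$, satisfy (1) and Assumption 1. Put $\delta=C\epsilon/(C-1)$ and $\kappa=\delta N/\lambda$, and suppose $\delta\neq1$. Then $0<\delta<1$ and*
$$W_L=\kappa M^\top,\qquad \kappa M^\top M=(1-\delta)P,\qquad \Sigma_B^\dagger\Sigma_W=0, \tag{2}$$
*where $\dagger$ denotes the pseudoinverse. Moreover, NC2, NC3 and NC4 hold.*

**Proof** Assumption 1 says that $r_n=\delta Py_n$. Since $\sum_ny_nh_n^\top=NU^\top$, equation (1) becomes $W_L=\kappa M^\top$.

The output is affine in $h$ and constant on each class. So for $x_n$ in class $c$,
$$W_Lh_n+b=W_L\mu_c+b=e_c-\delta Pe_c. \tag{3}$$
Averaging over $c$ gives $W_L\mu_G+b=\mathbf 1/C$. Subtracting this from (3) gives $W_LM=(1-\delta)P$, which is the second identity in (2). Its trace shows that $\kappa$ is nonzero with the sign of $1-\delta$. Hence $0<\delta<1$, and the first two identities yield NC3 and NC2.

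By (3), $M^\top(h_n-\mu_c)=0$. Thus $\Sigma_B\Sigma_W=0$, and the third identity follows because $\Sigma_B^\dagger$ and $\Sigma_B$ have the same kernel.

Finally, $f^{(c)}(x)=1/C+\kappa\langle\mu_c-\mu_G,\,h(x)-\mu_G\rangle$. The norms $\|\mu_c-\mu_G\|$ are equal, so this differs from $-\frac\kappa2\|h(x)-\mu_c\|^2$ by a term independent of $c$. This is NC4. ∎

The first identity in (2) is equation (7) of [1], obtained here without appeal to NC1. The single product $W_LM$ replaces equations (8)–(10) of [1]. The third identity is weaker than $\Sigma_W=0$. It is the definition of NC1 in [9], and its trace is the statistic used to test NC1 in [1, Figure 4] and in [2].

**Other settings** Section A.1 shows that the proof of Theorem 1 also covers the Weight Normalization version [1, Theorem 3]. Section A.2 keeps the bias-free network and replaces $\epsilon/(C-1)$ by $0$ in Assumption 1. This leads to $\Sigma_W=0$ for $L\ge3$.

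## 4 An Example

The hypotheses of Theorem 2 can be met, and they do not imply $\Sigma_W=0$ even when all layers are stationary.

**Proposition 3** *Let $C=N=2$, $L\ge2$ and $0<\delta<1$. There are a dataset and a width-two ReLU network, with an unpenalized output bias, whose loss with $\lambda=\delta(1-\delta)/5$ has a critical point with the following properties: the loss is smooth near it, Assumption 1 holds with $\epsilon=\delta/2$, and $\Sigma_W\neq0$.*

**Proof** Put $s=\sqrt{5/2}$ and $\tau=(1-\delta)/(5s)$, so that $\lambda=\delta s\tau$. With $v=(1,-1)^\top$, take
$$W_1=\dots=W_{L-1}=A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad W_L=s\,v\mathbf 1^\top,\qquad b=\tfrac12\mathbf 1-\tfrac92s\tau v .$$
The inputs are $x_n=\tau A^{-(L-1)}z_n$, where:

| $n$ | class | $z_n$ | $A^{-1}z_n$ |
|---|---|---|---|
| 1 | 1 | $(7,-2)$ | $(4,1)$ |
| 2 | 1 | $(-2,7)$ | $(1,4)$ |
| 3 | 2 | $(3/2,1/2)$ | $(7/6,5/6)$ |
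| 4 | 2 | $(1/2,3/2)$ | $(5/6,7/6)$ |

The matrix $A^{-1}$ and the vectors $A^{-1}z_n$ have positive entries. So all preactivations below layer $L-1$ are positive, and those of layer $L-1$ are $\tau z_n$. None is zero, and the loss is smooth nearby. The features $h_1=\tau(7,0)$ and $h_2=\tau(0,7)$ differ, so $\Sigma_W\ne0$.

The outputs are $\frac12\mathbf 1\pm\frac{1-\delta}2v$, with the upper sign on class 1. Thus Assumption 1 holds and $r_n=\pm\frac\delta2v$. The residuals sum to zero, so $b$ is stationary.

Let $G_k$ be the negative gradient of $\frac12\sum_n\|r_n\|^2$ with respect to $W_k$. It remains to check that $G_k=\lambda W_k$. For the last layer,
$$G_L=\tfrac\delta2v\,(h_1+h_2-h_3-h_4)^\top=\tfrac52\delta\tau\,v\mathbf 1^\top=\lambda W_L .$$
Next, $W_L^\top r_n=\pm\delta s\mathbf 1$. The first neuron of layer $L-1$ is active on examples 1, 3 and 4, so the first row of $G_{L-1}$ is
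$$\delta s\tau\,[(4,1)-(2,2)]=\lambda(2,-1).$$
By symmetry $G_{L-1}=\lambda A$. The lower ReLUs act as the identity, so backpropagation gives $G_{k-1}=A^\top G_kA^{-\top}$ for $2\le k\le L-1$. As $A$ is symmetric, $G_k=\lambda A$ for all $k<L$. ∎

## 5 Discussion

Symmetric quasi-interpolation asks the outputs to sum to one. Weight Decay then makes the classifiers sum to zero, and only a bias can reconcile the two. With a bias, stationarity of the last layer determines the geometry of the centered class means and removes all within-class variation in their span. Variation orthogonal to that span can survive Weight Decay on all layers.

**Limitations** Theorem 1 is the full statement of [1], but it describes no trained network. Theorem 2 is not vacuous, but it changes the model and gives the weaker form of NC1. The discussion of the bias in section 3 and Proposition 3 show why both changes are needed. We do not prove that training reaches a quasi-interpolating point, and we do not claim that the point in Proposition 3 is a local minimum. Our comments on [1] refer to its July 2021 version and do not bear on its experiments.

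## A Neural Collapse in other settings

### A.1 Normalized weights

Theorem 3 of [1] concerns the objective $\frac12\sum_n\|y_n-\rho V_Lh_n\|^2+\frac\lambda2\rho^2$. Here $\|V_L\|_F=1$, and the $h_n$ are the features of the normalized network. Assumption 1 forces $\rho\neq0$.

Let $G=\sum_nr_nh_n^\top$. Stationarity of $V_L$ on the sphere gives $G=\langle G,V_L\rangle V_L$. Stationarity of $\rho$ gives $\langle G,V_L\rangle=\lambda\rho$. So (1) holds with $W_L=\rho V_L$, and the proof of Theorem 1 applies unchanged.

### A.2 Exact variability collapse without a bias

Without a bias, NC3 cannot hold for $W_L$ itself. We use the centered classifier $PW_L$, which makes the same decisions.

**Theorem 4** *In the setting of section 2, let $L\ge3$. Consider a local minimum of $\mathcal L$, or a critical point under the convention $\sigma'(0)=1$. Suppose that $f(x_n)=(1-\epsilon)y_n$ for all $n$, with $\epsilon\ne1$. Then NC1, NC2 and NC4 hold, and $PW_L$ satisfies NC3.*

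**Proof** Now $r_n=\epsilon y_n$, so (1) gives $W_L=\kappa U^\top$ with $\kappa=\epsilon N/\lambda$. Averaging the outputs over each class gives $\kappa U^\top U=(1-\epsilon)I$. Hence $0<\epsilon<1$, and the $\mu_c$ are orthogonal with equal nonzero norms. Multiplying by $P$ gives $PW_L=\kappa M^\top$ and NC2. NC4 follows from $f^{(c)}(x)=\kappa\langle\mu_c,h(x)\rangle$.

For NC1, note that the $\mu_c$ are orthogonal and nonnegative, so their supports are disjoint. Fix a class $c$ and a coordinate $j$ with $\mu_{cj}>0$. Column $j$ of $W_L$ is then $\kappa\mu_{cj}e_c$. Let $u$ be row $j$ of $W_{L-1}$, and let $g_n$ be the input to that layer on example $n$. Since $L\ge3$, we have $g_n\ge0$. With $\sigma'(0)=1$, stationarity in $u$ reads
$$\lambda u=\epsilon\kappa\mu_{cj}\sum_{m\in\text{class }c}d_mg_m,\qquad d_m=\begin{cases}1&\text{if }\langle u,g_m\rangle\ge0,\\0&\text{otherwise.}\end{cases} \tag{4}$$

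Equation (4) also holds at a local minimum. To see this, let $q$ be its left side minus its right side. The one-sided derivative of $\sigma(\langle u,g_m\rangle)$ in a direction $w$ is at least $d_m\langle w,g_m\rangle$. So that of $\mathcal L$ is at most $\langle q,w\rangle$, and taking $w=-q$ forces $q=0$.

By (4), $u\ge0$, so every $d_m$ equals $1$. For $x_n$ in class $c$ we obtain
$$h_{nj}=t_n\mu_{cj},\qquad t_n=\frac{\epsilon\kappa}\lambda\sum_{m\in\text{class }c}\langle g_m,g_n\rangle .$$
This also holds when $\mu_{cj}=0$, since the features are nonnegative. Thus $h_n=t_n\mu_c$. Applying $W_L$ gives $(1-\epsilon)e_c=t_n(1-\epsilon)e_c$, so $h_n=\mu_c$. ∎

These hypotheses can be met for all $C$, $N$, $L\ge3$ and $0<\epsilon<1$. For class $c$ take $x_n=(e_c,\xi_n)$, where the $\xi_n$ sum to zero on each class. Put $t=(1-\epsilon)^{1/L}$ and $\lambda=\epsilon Nt^{L-2}$, and let $W_1=t[I\;\,0]$ and $W_k=tI$ for $k\ge2$. Then $f(x_n)=(1-\epsilon)y_n$. All preactivations are nonnegative, so with $\sigma'(0)=1$ the gradients are those of a linear network. In the notation of section 4, $G_k=\epsilon Nt^{L-2}W_k=\lambda W_k$ for every $k$.
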